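# Regularity across point masses for a boundary controlled Schrödinger equation, and Littlewood's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schrödinger equation on $N+1$ rods with smooth coefficients, joined by $N$ point masses, with an $L^2$ Dirichlet control at the left end and a homogeneous Dirichlet condition at the right end. For a vibrating string, each mass makes the reachable states one derivative smoother. We determine what replaces this rule. The gain behind $j$ masses is a multiplicative Diophantine exponent of the optical lengths of the rods. It equals $j-1$ for almost all lengths, and we compute it whenever the ratios of the lengths are algebraic. For three masses and lengths $1,1,\alpha,\beta$, all reachable states are square integrable on the last rod if and only if $(\alpha,\beta)$ is a counterexample to Littlewood's conjecture. We also find the least number of additional derivatives that makes every target reachable. It is an integer, determined by the divisibility relations among the lengths.

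## 1. Introduction and main results

Hansen and Zuazua [10] discovered that a wave becomes one derivative smoother when it crosses a point mass. The reachable space of a string carrying a mass is therefore asymmetric. Avdonin and Edward [3] showed that this happens at each of $N$ masses, wherever they are placed. The same spatial operator governs the heat and Schrödinger models considered by Ammari and Bouzidi [1]. In the Schrödinger model, the position of a single mass already affects controllability [4, 9]. We ask how many derivatives are gained across $N$ masses in that model, and how many a target must have to be sure of being reachable.

Let $N\ge1$, $0=\ell_0<\dots<\ell_{N+1}=L$ and $\Omega_j=(\ell_j,\ell_{j+1})$. Throughout the paper we assume
$$\rho_j,\sigma_j,q_j\in C^\infty(\overline\Omega_j),\qquad \rho_j,\sigma_j>0,\quad q_j\ge0\ \text{ on }\overline\Omega_j,\qquad M_1,\dots,M_N>0. \tag{1.1}$$
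The control system is
$$\begin{cases}
\mathrm i\rho_j\partial_tu_j-\partial_x(\sigma_j\partial_xu_j)+q_ju_j=0\quad\text{in }\Omega_j,& j=0,\dots,N,\\
u_{j-1}(t,\ell_j)=u_j(t,\ell_j),& j=1,\dots,N,\\
(\sigma_j\partial_xu_j-\sigma_{j-1}\partial_xu_{j-1})(t,\ell_j)=\mathrm iM_j\partial_tu_j(t,\ell_j),& j=1,\dots,N,\\
u_0(t,0)=h(t),\qquad u_N(t,L)=0.
\end{cases}\tag{1.2}$$

Write $\rho,\sigma,q$ for the piecewise defined coefficients, and put $\mathcal H=L^2(\rho\,dx+\sum_jM_j\delta_{\ell_j})$. Let $\mathcal A$ be the positive self-adjoint operator in $\mathcal H$ given by the form $\int_0^L(\sigma|u'|^2+q|u|^2)\,dx$ on $H^1_0(0,L)$. Let $\mathcal H_r$, $r\in\mathbb R$, be the Hilbert scale with norms $\|\mathcal A^{r/2}\cdot\|_{\mathcal H}$.

We denote by $\mathcal R_T$ the set of states reached at time $T$, starting from zero, with controls $h\in L^2(0,T)$. It is contained in $\mathcal H_{-1}$, so its elements belong to $H^{-1}(\Omega_j)$ on each rod. Here $H^r(I)$ is the space of restrictions to $I$ of elements of $H^r(\mathbb R)$.

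The results involve only the optical lengths $a_j$, through the following weights:
$$a_j=\int_{\Omega_j}\sqrt{\rho_j/\sigma_j}\,dx,\qquad w_j(k)=1+k|\sin a_jk|,\qquad W_j(k)=\prod_{i=0}^jw_i(k).$$

**Theorem 1.1.** *Assume (1.1), and let $T>0$, $s\ge0$ and $0\le j\le N$. Let $I\subset\Omega_j$ be a nonempty open interval. The following are equivalent:*

*(i) every $U\in\mathcal R_T$ belongs to $H^{s-1}(\Omega_j)$;*

*(ii) every $U\in\mathcal R_T$ belongs to $H^{s-1}(I)$;*

*(iii) $\inf_{k\ge1}k^{-s}W_j(k)>0$.*

We call the supremum of these $s$ the *gain* on $\Omega_j$. It equals
$$s_j=\liminf_{k\to\infty}\frac{\log W_j(k)}{\log k}.$$
The corresponding number for the string is always $j$.

**Theorem 1.2.** *Assume (1.1).*

**(a)** *One has $s_0=0$, and $0\le s_j\le j-1$ for $j\ge1$.*

**(b)** *Let $j\ge2$, and regard $s_j$ as a function of $(a_1/a_0,\dots,a_j/a_0)\in(0,\infty)^j$. Then*
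$$\dim_H\{s_j\le s\}=\frac{j+1+s}{2}\qquad(0\le s\le j-1).$$
*In particular, $s_j=j-1$ almost everywhere. The set of ratios for which (i) holds at the endpoint $s=j-1$ has Hausdorff dimension zero.*

**(c)** *Suppose that the ratios of $a_0,\dots,a_j$ are algebraic. Let $J_m=\{i\le j: a_i/a_m\notin\mathbb Q\}$. For $S\subset J_m$, let $r_m(S)$ be the dimension of the $\mathbb Q$-span of $\{a_i/a_m:i\in S\}$ in $\mathbb R/\mathbb Q$. Then*
$$s_j=\min_{0\le m\le j}\Big(|J_m|-\max_{\emptyset\ne S\subset J_m}\frac{|S|}{r_m(S)}\Big),$$
*where an empty maximum is zero.*

For example, the lengths $1,\sqrt2,\sqrt3,\sqrt5$ give $s_3=2$. Replacing $\sqrt5$ by $1+\sqrt2+\sqrt3$ gives the fractional gain $s_3=3/2$.

For real $x$, write $\|x\|=\operatorname{dist}(x,\mathbb Z)$. Littlewood's conjecture, which is open, asserts that the set
$$\Xi=\Big\{(\alpha,\beta)\in\mathbb R^2:\ \liminf_{n\to\infty}n\|n\alpha\|\,\|n\beta\|>0\Big\}$$
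is empty. It is equivalent to a regularity statement about (1.2).

**Theorem 1.3.** *Assume (1.1), and let $N=3$ and $T>0$. Suppose that the optical lengths are, in any order, $a,a,\alpha a,\beta a$. Then every $U\in\mathcal R_T$ belongs to $L^2(\Omega_3)$ if and only if $(\alpha,\beta)\in\Xi$.*

*Consequently, Littlewood's conjecture holds if and only if every such system has a reachable state that is not square integrable on the last rod.*

The mechanism is the following. A mass transmits a fraction of order $1/k$ of a wave with wave number $k$. A Schrödinger wave hits the mass about $k$ times per unit time, and in a resonant rod these contributions add up. To make this precise, we show that the response to a boundary input of frequency $k^2+\mathrm i\eta$ has size $k/W_j(k)$ on $\Omega_j$ (Theorem 3.4). We then recover each cluster of eigenvalues from this response by a contour integral. No information about the spacing inside a cluster is needed.

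The same method answers the second half of our question. Put
$$d_j=\#\{i<j:\ a_i/a_j\notin\mathbb N\},\qquad d=\max_{0\le j\le N}d_j.$$

**Theorem 1.4.** *Assume (1.1), and let $T>0$ and $s\ge0$. Then $\mathcal H_{s-1}\subset\mathcal R_T$ if and only if $s\ge d$. In particular, (1.2) is exactly controllable in $\mathcal H_{-1}$ if and only if $a_{j-1}/a_j$ is an integer for every $j=1,\dots,N$.*

We shall also see that $s_j\le\max(d_j-1,0)$. So whenever exact controllability in $\mathcal H_{-1}$ fails, the gain on every rod is at least one derivative smaller than $d$.

We now compare these statements with earlier work. Hansen [9] proved exact controllability for one mass at the midpoint. The closest work is that of Avdonin and Edward [4]. They treated several masses, described the reachable set by spectral data, studied its regularity, and brought Diophantine approximation into the problem. For one mass on a homogeneous unit interval, they found that exact controllability holds precisely when $\ell_1=p/(p+1)$ for some positive integer $p$ (we quote this result from [1]). This is the condition $d=0$ for $N=1$. We claim no novelty for a single mass; our contribution is the determination of both sharp exponents for $N\ge2$.

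Diophantine conditions, including those supplied by Schmidt's theorem, are also familiar in the control of networks [2, 7]. There they measure an obstruction to control. We know of no earlier control problem that is equivalent to Littlewood's conjecture.

Two statements of [1] need a comment. First, [1, Theorem 1.2] asserts exact controllability when $\ell_1\ne p/(p+1)$, in disagreement with [4]. Theorem 1.4 confirms [4]: the estimate $|\sin(\ell_1\sqrt{\lambda_n})|\asymp1/n$ used in [1] fails on the branch of eigenvalues attached to the second rod. Second, the uniform spectral gap stated in [1] can fail when there are two masses (Remark 3.2). We use neither statement.

Section 2 contains the basic estimates and the solution formula. Section 3 deals with clusters and the characteristic function. The four theorems are proved in Section 4. Constants implied by $\lesssim$ and $\asymp$ may depend on the system and on fixed parameters such as $T,s,I$, but never on the frequency.

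## 2. Estimates for the eigenelements and well-posedness

For $g\in L^2(0,T)$, put $\tilde g(z)=\int_0^Te^{\mathrm izt}g(t)\,dt$. Suppose that $|\operatorname{Im}z_m|\le1$ and that each unit interval contains at most $p$ of the numbers $\operatorname{Re}z_m$. The Plancherel–Pólya inequality and its dual form [15, Chapter 2] read
$$\sum_m|\tilde g(z_m)|^2\le C_{p,T}\|g\|^2_{L^2(0,T)},\qquad \Big\|\sum_m\epsilon_me^{\mathrm iz_mt}\Big\|^2_{L^2(0,T)}\le C_{p,T}\sum_m|\epsilon_m|^2.\tag{2.1}$$

For $k,k'\ge1$ we have $1\le w_j(k)\le2k$ and $|w_j(k)-w_j(k')|\le(1+a_j)|k^2-k'^2|$. Hence
$$w_j(k)\asymp w_j(k')\quad\text{when } k^2-k'^2\text{ is bounded}.\tag{2.2}$$

### 2.1. Solutions on one rod

Set
$$\mathcal L_jy=\rho_j^{-1}\big(-(\sigma_jy')'+q_jy\big),\qquad \xi_j=(\rho_j\sigma_j)^{-1/4},\qquad \omega_j(x)=\int_{\ell_j}^x\sqrt{\rho_j/\sigma_j}.$$
Let $\nu$ lie in $\Sigma=\{\operatorname{Re}\nu\ge1,\ |\operatorname{Im}\nu|\le1\}$, and let $\mathcal L_jy=\nu^2y$ on $\overline\Omega_j$. Define
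$$A=\frac{y(\ell_j)}{\xi_j(\ell_j)},\qquad B=\frac{\xi_j(\ell_j)\,\sigma_jy'(\ell_j)}{\nu},\qquad E_j(y)=|A|+|B|.$$
The classical Liouville asymptotics [14, Chapter 1] give, uniformly on $\overline\Omega_j\times\Sigma$,
$$\begin{aligned}
y&=\xi_j\,(A\cos\nu\omega_j+B\sin\nu\omega_j)+O\big(E_j(y)/|\nu|\big),\\
\nu^{-1}\sigma_jy'&=\xi_j^{-1}(B\cos\nu\omega_j-A\sin\nu\omega_j)+O\big(E_j(y)/|\nu|\big).
\end{aligned}\tag{2.3}$$
Consequently, for a fixed nonempty open interval $I\subset\Omega_j$, for large $|\nu|$ and for all $x\in\overline\Omega_j$,
$$\|y\|_{L^2(I)}\asymp E_j(y)\asymp|y(x)|+|\nu|^{-1}|y'(x)|.\tag{2.4}$$
The Dirichlet eigenvalues of $\mathcal L_j$ satisfy
$$\mu_{j,m}=(m\pi/a_j)^2+O(1).\tag{2.5}$$

**Lemma 2.1.** *Let $r\ge-1$.*

**(a)** *Let $\nu_m\in\Sigma$, with at most $p$ real parts in each unit interval, and let $\mathcal L_jy_m=\nu_m^2y_m$. For finite sums,*
$$\Big\|\sum_my_m\Big\|^2_{H^r(\Omega_j)}\le C\sum_m|\nu_m|^{2r}E_j(y_m)^2,$$
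*where $C$ depends only on $r$, $p$ and the rod.*

**(b)** *If $\mathcal L_jy=\nu^2y$ with $\nu\in\Sigma$ large, then $\|y\|_{H^r(I)}\gtrsim|\nu|^rE_j(y)$.*

*Proof.* (a) For $r=0,1$, insert (2.3). The main terms are bounded by (2.1), after the change of variable $t=\omega_j(x)$. The remainders are bounded by the Cauchy–Schwarz inequality, since $\sum|\nu_m|^{-2}\le2p$.

Put $Y=\sum y_m$. Then $\mathcal L_jY=\sum\nu_m^2y_m$, and
$$\|Y\|_{H^{r+2}}\lesssim\|\mathcal L_jY\|_{H^r}+\|Y\|_{H^{r+1}}\qquad(r=0,1,2,\dots).$$
Induction gives all integers $r\ge0$. The case $r=-1$ follows from $Y=\mathcal L_j\sum\nu_m^{-2}y_m$, because $\mathcal L_j$ maps $H^1$ boundedly into $H^{-1}$. Interpolation gives the remaining values of $r$.

(b) For $r=0$ this is (2.4). Otherwise choose $r'\in\{-1,1\}$ and $\theta\in(0,1)$ with $\theta r+(1-\theta)r'=0$. By (2.4), interpolation and (a),
$$E_j(y)\lesssim\|y\|_{L^2(I)}\lesssim\|y\|_{H^r(I)}^\theta\big(|\nu|^{r'}E_j(y)\big)^{1-\theta}.$$
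This is the claim. ∎

### 2.2. The eigenelements

Consider continuous functions on $[0,L]$ that satisfy $\mathcal L_jy=zy$ on each rod, together with
$$\sigma_jy'(\ell_j+)-\sigma_{j-1}y'(\ell_j-)=-M_jz\,y(\ell_j),\qquad j=1,\dots,N.\tag{2.6}$$
As in [1], let $\varphi(\cdot,z)$ and $\psi(\cdot,z)$ be the solutions with
$$\varphi(0)=0,\quad\sigma_0\varphi'(0)=1,\qquad\psi(L)=0,\quad\sigma_N\psi'(L)=-1.$$
They are entire in $z$, of order at most $1/2$. Their Wronskian is constant on $[0,L]$, so
$$\Delta(z):=\varphi(L,z)=\psi(0,z).$$
The zeros of $\Delta$ are the eigenvalues $0<\lambda_1<\lambda_2<\cdots$ of $\mathcal A$. Let $(\Phi_n)$ be a real orthonormal basis of eigenfunctions, and put $b_n=\sigma_0\Phi_n'(0)$. Then $\Phi_n=b_n\varphi(\cdot,\lambda_n)$, and in particular $b_n\neq0$.

**Lemma 2.2.** **(a)** *There is an integer $p$ such that each closed unit interval contains at most $p$ of the numbers $\sqrt{\lambda_n}$.*

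**(b)** *For all $n$ and $j$,*
$$|b_n|\lesssim\sqrt{\lambda_n},\qquad|\Phi_n(\ell_j)|\lesssim\frac1{\sqrt{\lambda_n}},\qquad\|\Phi_n\|_{L^2(\Omega_j)}\lesssim\frac1{w_j(\sqrt{\lambda_n})}.$$

*Proof.* (a) The functions vanishing at $\ell_1,\dots,\ell_N$ form a subspace of codimension $N$ in $H_0^1(0,L)$. On this subspace the problem decouples into the Dirichlet problems on the rods. By the min–max principle, the counting functions of $(\lambda_n)$ and $(\mu_{j,m})_{j,m}$ differ by at most $N$. Now use (2.5).

(b) We may assume that $k=\sqrt{\lambda_n}$ is large. By (2.4), $E_j(\Phi_n)\lesssim1$ and $|\Phi_n'|\lesssim k$ on every rod. This gives the first bound, and (2.6) then gives the second.

Thus $A=O(1/k)$ in (2.3). Evaluating (2.3) at $\ell_{j+1}$ gives $B\sin a_jk=O(1/k)$. Since also $B=O(1)$, we obtain $E_j(\Phi_n)\lesssim1/w_j(k)$. ∎

Since $\sqrt{x+r}-\sqrt x\le\sqrt r$, each closed unit interval also contains at most $p$ eigenvalues. More generally, an interval of length $r$ contains at most $p(\sqrt r+1)$ of them. So $(\lambda_n)$ has uniform upper density zero. Moreover, $\sum1/\lambda_n<\infty$.

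### 2.3. Well-posedness

By Green's formula, the coefficients $c_n=\langle u,\Phi_n\rangle_{\mathcal H}$ of the solution of (1.2), defined by transposition, satisfy $\dot c_n=\mathrm i\lambda_nc_n-\mathrm ib_nh$. Put $g(t)=-\mathrm ih(T-t)$. The state reached from zero is then
$$F_Tg=\sum_nb_n\,\tilde g(\lambda_n)\,\Phi_n.\tag{2.7}$$
By (2.1) and Lemma 2.2, $F_T$ is bounded from $L^2(0,T)$ to $\mathcal H_{-1}$. Its range is $\mathcal R_T$. Since $H^1_0(\Omega_j)\subset\mathcal H_1$, restriction to $\Omega_j$ extends continuously to a map $\mathcal H_{-1}\to H^{-1}(\Omega_j)$.

## 3. Spectrum

### 3.1. Clusters of eigenvalues

We have $\lambda_{n+p}-\lambda_n\ge1$. Cut the sequence $(\lambda_n)$ at every gap of length at least $1/p$, and call the pieces *clusters*. A cluster $K$ has at most $p$ elements.

Put $k_K=\sqrt{\min K}$ and $\delta=1/(2p)$. Let $\Gamma_K$ be the positively oriented circle with diameter $[\min K-\delta,\max K+\delta]$. Its radius is at most $1/2$, and its distance from the spectrum is at least $\delta$. The eigenvalues it encloses are exactly those in $K$.

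For a finite sum $f(t)=\sum f_ne^{\mathrm i\lambda_nt}$, define
$$f_K^\sharp(z)=\sum_{\lambda_n\in K}\frac{f_n}{z-\lambda_n},\qquad[f]_K=\max_{\Gamma_K}|f^\sharp_K|.$$

**Lemma 3.1.** *For every $T>0$, one has $\sum_K[f]_K^2\lesssim\|f\|^2_{L^2(0,T)}$.*

*Proof.* We use the following theorem of Baiocchi, Komornik and Loreti [6], [11, Theorem 9.4]; see also [5]. Let a strictly increasing real sequence satisfy $\lambda_{n+p}-\lambda_n\ge p\gamma>0$, and let $D^+$ be its uniform upper density. Cut it at all gaps of length at least $\gamma$. For each piece $\{\tau_1,\dots,\tau_m\}$, form the divided differences
$$e_r(t)=\sum_{l\le r}\frac{e^{\mathrm i\tau_lt}}{\prod_{l'\le r,\ l'\ne l}(\tau_l-\tau_{l'})},\qquad r=1,\dots,m.$$
Then all these functions together form a Riesz sequence in $L^2(0,T)$ whenever $T>2\pi D^+$.

Here $\gamma=1/p$ and $D^+=0$. Writing $f=\sum_{K,r}\beta_{K,r}e_{K,r}$, we get $\sum|\beta_{K,r}|^2\lesssim\|f\|^2_{L^2(0,T)}$. By partial fractions,
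$$f_K^\sharp(z)=\sum_r\frac{\beta_{K,r}}{(z-\tau_1)\cdots(z-\tau_r)}.$$
Hence $[f]_K\le\delta^{-p}\sum_r|\beta_{K,r}|$, and the lemma follows. ∎

**Remark 3.2.** Clusters cannot be avoided. Take $\rho=\sigma=1$, $q=0$, two unit masses, and lengths $1,\frac12,1$. The even and odd eigenfunctions, with $\lambda=k^2$, lead respectively to
$$\cot k=k+\tan(k/4),\qquad \cot k=k-\cot(k/4).$$
For large odd $n$, each equation has a root $k=n\pi+(n\pi)^{-1}+O(n^{-2})$. The two eigenvalues are distinct, because the spectrum is simple, and they differ by $O(1/n)$.

### 3.2. The characteristic function

**Proposition 3.3.** **(a)** *Fix $R>0$. For $k$ large and $|z-k^2|\le R$,*
$$E_j(\varphi(\cdot,z))\lesssim k^{-1}\prod_{i<j}w_i(k),\qquad E_j(\psi(\cdot,z))\lesssim k^{-1}\prod_{i>j}w_i(k),\qquad|\Delta(z)|\lesssim k^{-2}W_N(k).$$

**(b)** *There is $\eta\ge1$ such that the three reverse inequalities hold at $z=k^2+\mathrm i\eta$ for all large $k$.*

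*Proof.* By the reflection $x\mapsto L-x$ and (2.4), it suffices to treat $\varphi$ and $\Delta$. Put $\nu=\sqrt z$, which lies in $\Sigma$ for large $k$, and set
$$X_j=z\,\varphi(\ell_j,z),\qquad P_j=\sigma_j\varphi'(\ell_j+,z),\qquad\xi_j^*=\xi_j(\ell_j)\xi_j(\ell_{j+1}).$$
Then $X_0=0$, $P_0=1$, $X_{N+1}=z\Delta(z)$ and $E_j(\varphi)\asymp k^{-2}|X_j|+k^{-1}|P_j|$. Formulas (2.3) and (2.6) give
$$\begin{aligned}
X_{j+1}&=\xi_j^*\,\nu\sin(a_j\nu)\,P_j+O(|X_j|+|P_j|),&&0\le j\le N,\\
P_{j+1}&=-M_{j+1}X_{j+1}+O(|X_j|+|P_j|),&&0\le j<N.
\end{aligned}\tag{3.1}$$
The constants in (3.1) are uniform in $\nu\in\Sigma$. In particular, they do not depend on $R$ or $\eta$.

(a) Since $|\nu-k|\le R/k$, we have
$$\nu\sin a_j\nu=k\sin a_jk+O_R(1).\tag{3.2}$$
So the $j$th step of (3.1) multiplies $|X_j|+|P_j|$ by at most $C_Rw_j(k)$. This proves (a).

(b) Now $2\operatorname{Re}\nu\operatorname{Im}\nu=\eta$. The inequality $|\sin\zeta|\ge|\operatorname{Im}\zeta|$ gives
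$$|\nu\sin a_j\nu|\ge a_j\eta/2.\tag{3.3}$$
Let $\kappa=2/\min_iM_i$, and suppose that $|X_j|\le\kappa|P_j|$, as is the case for $j=0$. The errors in (3.1) are then at most $C(1+\kappa)|P_j|$. By (3.3), for every sufficiently large $\eta$,
$$|X_{j+1}|\ge\tfrac12\xi_j^*|\nu\sin a_j\nu|\,|P_j|,\qquad|P_{j+1}|\ge\tfrac12M_{j+1}|X_{j+1}|,$$
the second inequality being for $j<N$. It implies $|X_{j+1}|\le\kappa|P_{j+1}|$, so the argument can be iterated.

Fix such an $\eta$, large enough for the reflected problem too. Together, (3.2) and (3.3) give $|\nu\sin a_j\nu|\gtrsim w_j(k)$. Hence $|P_j|\gtrsim\prod_{i<j}w_i(k)$ and $|X_{N+1}|\gtrsim W_N(k)$. ∎

### 3.3. Sharp estimate of the boundary response

For $z$ outside the spectrum, let $G(z)=\psi(\cdot,z)/\Delta(z)$. This solution takes the value $1$ at $x=0$ and the value $0$ at $x=L$. Green's formula gives
$$G(z)=\sum_n\frac{b_n}{\lambda_n-z}\,\Phi_n\quad\text{in }\mathcal H.\tag{3.4}$$

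**Theorem 3.4.** *For large $k$, and for clusters $K$ with $k_K$ large,*
$$E_j\big(G(k^2+\mathrm i\eta)\big)\asymp\frac{k}{W_j(k)},\qquad\max_{z\in\Gamma_K}E_j(G(z))\lesssim\frac{k_K}{W_j(k_K)}.$$

*Proof.* The first estimate is immediate from Proposition 3.3.

By (3.4), the poles of $G$ are simple. As $\psi(\cdot,\lambda_n)\ne0$, the zeros of $\Delta$ are simple too. Hadamard's theorem therefore gives $\Delta(z)=\Delta(0)\prod_n(1-z/\lambda_n)$. For $z\in\Gamma_K$, put $k^2=\operatorname{Re}z$. Then
$$\Big|\frac{\Delta(k^2+\mathrm i\eta)}{\Delta(z)}\Big|^2=\prod_n\frac{(k^2-\lambda_n)^2+\eta^2}{|z-\lambda_n|^2}\le\exp\Big(\sum_n\frac{\eta^2}{|z-\lambda_n|^2}\Big)\lesssim1.$$
The last step uses $|z-\lambda_n|\ge\delta$ and the bound $p$ on the number of eigenvalues in a unit interval. By Proposition 3.3(b) and (2.2), we get $|\Delta(z)|\gtrsim k_K^{-2}W_N(k_K)$ on $\Gamma_K$. The bound for $\psi$ in Proposition 3.3(a) completes the proof. ∎

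## 4. Controllability

### 4.1. Regularity of the reachable states

*Proof of Theorem 1.1.* Clearly (i) implies (ii).

*(iii) implies (i).* By (2.7) and (3.4), $F_Tg=\sum_KU_K$ in $\mathcal H_{-1}$, where
$$U_K=\sum_{\lambda_n\in K}b_n\tilde g(\lambda_n)\Phi_n=-\frac1{2\pi\mathrm i}\oint_{\Gamma_K}\tilde g(z)G(z)\,dz.$$
Each $U_K$ is smooth on $\overline\Omega_j$, so we may discard finitely many clusters.

Parametrize $\Gamma_K$ by the angle, $z=z_K(\theta)$. For fixed $\theta$, the numbers $\sqrt{z_K(\theta)}=k_K+O(1/k_K)$ lie in $\Sigma$, with at most $3p$ real parts in each unit interval. Apply Lemma 2.1(a) under the integral sign, with $r=s-1$, and then Theorem 3.4. For any finite set $\mathcal K$ of the remaining clusters, we obtain
$$\Big\|\sum_{K\in\mathcal K}U_K\Big\|^2_{H^{s-1}(\Omega_j)}\lesssim\sum_{K\in\mathcal K}\frac{k_K^{2s}}{W_j(k_K)^2}\int_0^{2\pi}|\tilde g(z_K(\theta))|^2\,d\theta.$$
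By (iii) and (2.1), the series on the right converges when it is taken over all these clusters. Hence $\sum U_K$ converges in $H^{s-1}(\Omega_j)$.

*(ii) implies (iii).* The closed graph theorem gives
$$\|F_Tg\|_{H^{s-1}(I)}\lesssim\|g\|_{L^2(0,T)}.\tag{4.1}$$
Let $z=k^2+\mathrm i\eta$. We show that $G(z)$ is reachable at a cost bounded independently of $k$.

Let $f=\sum f_ne^{\mathrm i\lambda_nt}$ be a finite sum. The function $f_K^\sharp$ is holomorphic outside $\Gamma_K$ and vanishes at infinity. Since $\eta\ge1$, Cauchy's formula yields
$$|f_K^\sharp(z)|\lesssim\frac{[f]_K}{1+|k^2-k_K^2|}.$$
Summing over $K$, and using the Cauchy–Schwarz inequality and Lemma 3.1, we get
$$\Big|\sum_n\frac{f_n}{\lambda_n-z}\Big|\lesssim\|f\|_{L^2(0,T)}.$$
By the Riesz representation theorem, there is $g$ with $\|g\|_{L^2(0,T)}\lesssim1$ and $\tilde g(\lambda_n)=1/(\lambda_n-z)$ for all $n$. Thus $F_Tg=G(z)$. Now Theorem 3.4, Lemma 2.1(b) and (4.1) give
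$$\frac{k^s}{W_j(k)}\lesssim\|G(z)\|_{H^{s-1}(I)}\lesssim1$$
for all large $k$. This is (iii). ∎

### 4.2. The arithmetic of the gain

Fix $j$. For $0\le m\le j$ and integers $n\ge1$, put
$$D_m(n)=\prod_{i\le j,\ i\ne m}\big(1+n\|na_i/a_m\|\big).$$

**Lemma 4.1.** *Condition (iii) holds if and only if $\inf_nn^{-s}D_m(n)>0$ for every $m\le j$. In particular,*
$$s_j=\min_{m\le j}\ \liminf_{n\to\infty}\frac{\log D_m(n)}{\log n}.$$

*Proof.* Let $Z_i=(\pi/a_i)\mathbb Z$. Then $w_i(k)\asymp1+k\operatorname{dist}(k,Z_i)$, and so $W_j(n\pi/a_m)\asymp D_m(n)$. This proves necessity.

Conversely, given a large $k$, let $k'$ be a nearest point of $Z_0\cup\dots\cup Z_j$. Then $k'\asymp k$, and $\operatorname{dist}(k',Z_i)\le2\operatorname{dist}(k,Z_i)$ for all $i\le j$. Hence $W_j(k)\gtrsim W_j(k')$, which proves sufficiency. ∎

**Lemma 4.2.** *One has $(1+n\|n\alpha\|)(1+n\|n\beta\|)\gtrsim n$ for all $n\ge1$ if and only if $(\alpha,\beta)\in\Xi$.*

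*Proof.* After division by $n$, the left side becomes
$$n^{-1}+\|n\alpha\|+\|n\beta\|+n\|n\alpha\|\,\|n\beta\|.\tag{4.2}$$
This has a positive lower bound if $(\alpha,\beta)\in\Xi$.

Otherwise, given an integer $Q\geq 2$, choose $n$ with $n\|n\alpha\|\|n\beta\|\le Q^{-10}$. Dirichlet's theorem provides an integer $1\le t\le Q^2$ such that $n'=tQn$ satisfies $\|n'\alpha\|,\|n'\beta\|\le1/Q$. Moreover, $n'\ge Q$ and
$$n'\|n'\alpha\|\|n'\beta\|\le(tQ)^3Q^{-10}\le1/Q.$$
So (4.2) is at most $4/Q$ at $n'$. ∎

*Proof of Theorem 1.3.* Write $k=\pi t/a$, with $t\ge1$. Then
$$W_3(k)\asymp(1+t\|t\|)^2(1+t\|t\alpha\|)(1+t\|t\beta\|).$$
By Theorem 1.1 with $s=1$, we must decide when this is $\gtrsim t$. If it is, restricting to integers $t$ and applying Lemma 4.2 gives $(\alpha,\beta)\in\Xi$.

Conversely, let $(\alpha,\beta)\in\Xi$, and let $n$ be an integer nearest to $t$. Since $\|n\alpha\|\le\|t\alpha\|+\alpha\|t\|$, we have
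$$1+n\|n\alpha\|\lesssim(1+t\|t\|)(1+t\|t\alpha\|).$$
The same holds for $\beta$. Multiplying the two inequalities and using Lemma 4.2, we obtain $W_3(k)\gtrsim n\gtrsim t$.

The last assertion follows because $\Xi$ is invariant under integer translations, and every positive pair $(\alpha,\beta)$ arises from some system. ∎

*Proof of Theorem 1.2.* **(a)** In $D_j(n)$, the factors with $a_i/a_j\in\mathbb N$ equal $1$. The other $d_j$ factors are at most $2n$. If $d_j\ge1$, Dirichlet's theorem makes one of them at most $2$ for infinitely many $n$. Hence $s_j\le\max(d_j-1,0)$, which implies (a).

**(b)** *Upper bound.* Suppose that $s_j\le s<s'$. Then, for some $m$, we have $D_m(n)\le n^{s'}$ infinitely often. Use the coordinates $\alpha_i=a_i/a_m$, $i\ne m$, and restrict them to a bounded set. This change of coordinates is a diffeomorphism of $(0,\infty)^j$, so it preserves Hausdorff dimension.

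For a given $n\ge2$, split the set $\{D_m(n)\le n^{s'}\}$ according to the integers $t_i\ge0$ with
$$2^{t_i}\le1+n\|n\alpha_i\|<2^{t_i+1}.$$
There are $O(\log^jn)$ pieces. On each piece $\prod2^{t_i}\le n^{s'}$, and $\alpha_i$ lies in a union of $O(n2^{t_i})$ intervals of length $n^{-2}$. So the set is covered by $O(n^{j+s'}\log^jn)$ cubes of side $n^{-2}$. The points covered for infinitely many $n$ therefore form a set of dimension at most $(j+1+s')/2$. Now let $s'\downarrow s$.

*Lower bound.* The case $s=j-1$ follows from (a), so let $s<j-1$. Rynne's theorem [12] states the following. If $\theta_1\ge\dots\ge\theta_j>0$ and $\sum\theta_i\ge1$, then the set of $\alpha\in\mathbb R^j$ for which the inequalities $\|n\alpha_i\|<n^{-\theta_i}$, $1\le i\le j$, have infinitely many common solutions $n$ has dimension
$$\min_{1\le l\le j}\frac{j+1+\sum_{i\ge l}(\theta_l-\theta_i)}{1+\theta_l}.$$
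This set is $\mathbb Z^j$-periodic, so its part in $(0,\infty)^j$ has the same dimension.

Put $t=\lfloor s\rfloor$ and $\tau=t+1-s\in(0,1]$. Let $\theta$ consist of $j-t-1$ entries equal to $1$, one entry $\tau$, and $t$ entries equal to some $\varepsilon\in(0,\tau)$. If $(a_i/a_0)_{i=1}^j$ lies in the corresponding set, then $D_0(n)\le2^jn^s$ infinitely often, and so $s_j\le s$. As $\varepsilon\to0$, each quotient in Rynne's formula tends to one of
$$\frac{j+1+s}2,\qquad\frac{j+1+t\tau}{1+\tau},\qquad j+1.$$
The first is the smallest, because the second exceeds it by $\frac{(1-\tau)(j-t-\tau)}{2(1+\tau)}\ge0$. This proves the dimension formula. Since $(j+1+s)/2<j$ for $s<j-1$, it follows that $s_j=j-1$ almost everywhere.

*The endpoint.* If (i) holds with $s=j-1$, then $D_0(n)\gtrsim n^{j-1}$. Each factor of $D_0(n)$ is at most $2n$. Lemma 4.2 therefore gives $(a_i/a_0,a_{i'}/a_0)\in\Xi$ for all distinct $i,i'\in\{1,\dots,j\}$.

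Einsiedler, Katok and Lindenstrauss [8, Theorem 1.5] proved that $\Xi$ is a countable union of compact sets of box dimension zero. The same is then true of its coordinate projection $\Xi'$, and of $(\Xi')^j$. The latter set contains all the ratios in question, so they form a set of Hausdorff dimension zero.

**(c)** Fix $m$, put $\alpha_i=a_i/a_m$, and let $\chi$ be the maximum in the statement. By Lemma 4.1, it suffices to show that
$$\liminf_{n\to\infty}\frac{\log D_m(n)}{\log n}=|J_m|-\chi.$$
This is clear if $J_m$ is empty, so assume that it is not.

Choose $S$ attaining the maximum. Let $\mathcal B\subset S$ index a basis of its span in $\mathbb R/\mathbb Q$, and put $r=|\mathcal B|$. By Dirichlet's theorem, infinitely many $n$ satisfy $\|n\alpha_i\|\le n^{-1/r}$ for all $i\in\mathcal B$. Clearing denominators, we find a fixed integer $Q\ge1$ such that, for these $n$,
$$\|Qn\alpha_i\|\lesssim n^{-1/r}\quad(i\in S),\qquad\|Qn\alpha_i\|=0\quad(i\notin J_m).$$
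Hence $D_m(Qn)\lesssim n^{|J_m|-\chi}$.

For the converse we use Schmidt's theorem [13]. If the real algebraic numbers $\alpha_i$, $i\in\mathcal B$, together with $1$, are linearly independent over $\mathbb Q$, then for each $\varepsilon>0$ one has $\prod_{i\in\mathcal B}\|n\alpha_i\|\ge n^{-1-\varepsilon}$ for all large $n$.

Given a large $n$, write $\|n\alpha_i\|=n^{-\theta_i}$ for $i\in J_m$. Go through $J_m$ in order of decreasing $\theta_i$. Keep an index whenever $\alpha_i$ is independent, in $\mathbb R/\mathbb Q$, of those already kept. Let $\mathcal B$ be the set of indices kept, and let $S_t=\{i\in J_m:\theta_i>t\}$. Then $r_m(S_t)=|\mathcal B\cap S_t|$ for all $t>0$, and so
$$\sum_{i\in J_m}\theta_i=\int_0^\infty|S_t|\,dt\le\chi\int_0^\infty|\mathcal B\cap S_t|\,dt=\chi\sum_{i\in\mathcal B}\theta_i\le\chi(1+\varepsilon).$$
The last step holds for all large $n$, because only finitely many sets $\mathcal B$ can occur. Thus
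$$D_m(n)\ge\prod_{i\in J_m}n^{1-\theta_i}\ge n^{|J_m|-\chi(1+\varepsilon)}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 4.3. Exact controllability with the optimal loss

*Proof of Theorem 1.4.* By (2.7) and the usual duality between range inclusion and observability, $\mathcal H_{s-1}\subset\mathcal R_T$ if and only if
$$\sum_n\lambda_n^{1-s}|c_n|^2\lesssim\|f\|^2_{L^2(0,T)},\qquad f(t)=\sum_nc_nb_ne^{\mathrm i\lambda_nt},\tag{4.3}$$
for all finite sequences $(c_n)$.

*Sufficiency.* Put $v_K=\sum_{\lambda_n\in K}c_n\Phi_n$. By Lemma 3.1, inequality (4.3) for $s\ge d$ follows from
$$\|v_K\|_{\mathcal H}\lesssim k_K^{d-1}[f]_K.\tag{4.4}$$
For a fixed cluster, both sides are norms on a finite-dimensional space, because $b_n\ne0$. We may therefore assume that $k=k_K$ is large and that $v_K\ne0$.

Lemma 2.2(b) and (2.2) give, for every $i$,
$$|v_K(\ell_i)|\lesssim k^{-1}\|v_K\|_{\mathcal H},\qquad\|v_K\|_{L^2(\Omega_i)}\lesssim w_i(k)^{-1}\|v_K\|_{\mathcal H}.$$
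By the first bound, some rod satisfies $\|v_K\|_{L^2(\Omega_j)}\gtrsim\|v_K\|_{\mathcal H}$. By the second, $w_j(k)\lesssim1$ for this $j$.

If $a_i/a_j$ is an integer, then $|\sin a_ik|\le(a_i/a_j)|\sin a_jk|$, and so $w_i(k)\lesssim1$. Therefore $\prod_{i<j}w_i(k)\lesssim k^{d_j}$. Finally, the identity $\Phi_n=b_n\varphi(\cdot,\lambda_n)$ gives
$$v_K=\frac1{2\pi\mathrm i}\oint_{\Gamma_K}\varphi(\cdot,z)\,f_K^\sharp(z)\,dz.$$
Proposition 3.3(a) now yields $\|v_K\|_{L^2(\Omega_j)}\lesssim k^{d_j-1}[f]_K$. This proves (4.4).

*Necessity.* Choose $j$ with $d_j=d$. Let $Q$ be a common denominator of those ratios $a_i/a_j$, $i<j$, that are rational, and consider integers $m\equiv1\pmod Q$.

If $a_i/a_j$ is rational but not an integer, then $\|ma_i/a_j\|\ge1/Q$. If it is irrational, then by equidistribution the $m$ with $\|ma_i/a_j\|<1/(4N)$ have relative density $1/(2N)$. There are at most $N$ ratios. So there are arbitrarily large $m$ for which $k=m\pi/a_j$ satisfies
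$$W_j(k)\gtrsim k^d.\tag{4.5}$$

For such an $m$, let $v$ be a real Dirichlet eigenfunction of $\mathcal L_j$ with eigenvalue $\mu=\mu_{j,m}=k^2+O(1)$. Extend it by zero, normalize it in $\mathcal H$, and put $v_n=\langle v,\Phi_n\rangle_{\mathcal H}$. Green's formula on $\Omega_j$, together with (2.4) and Lemma 2.2(b), gives
$$|(\lambda_n-\mu)v_n|=\Big|\big[\sigma_jv'\Phi_n\big]_{\ell_j}^{\ell_{j+1}}\Big|\lesssim\sqrt{\mu/\lambda_n}.$$
Treating the ranges $\lambda_n\ge\mu/2$ and $\lambda_n<\mu/2$ separately, we obtain
$$\sum_{|\lambda_n-\mu|>R}v_n^2\le C\big(R^{-1}+\mu^{-1}\big),$$
with $C$ independent of $R\ge1$ and of $m$.

Fix $R$ so that the right side is at most $1/2$ for large $m$. Only boundedly many clusters meet $[\mu-R,\mu+R]$. So one of them, $K$, satisfies $\sum_{\lambda_n\in K}v_n^2\gtrsim1$.

Take $c_n=v_n$ for $\lambda_n\in K$, and $c_n=0$ otherwise. By (3.4),
$$f(t)=-\frac1{2\pi\mathrm i}\oint_{\Gamma_K}e^{\mathrm izt}\langle G(z),v\rangle_{\mathcal H}\,dz.$$
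Since $v$ vanishes outside $\Omega_j$, Theorem 3.4, (2.2) and (4.5) give $\|f\|_{L^2(0,T)}\lesssim k^{1-d}$. If (4.3) holds, then $k^{1-s}\lesssim k^{1-d}$ for arbitrarily large $k$. Hence $s\ge d$.

Finally, $d=0$ exactly when every ratio $a_{j-1}/a_j$ is an integer. ∎
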